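\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\PT}{P_{\rm T}}
\newcommand{\PC}{P_{\rm C}}
\newcommand{\EE}{\mathrm{EE}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Totally Distributed Energy-Efficient Transmission on Every MIMO Interference Channel: Approximate Equilibria and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the energy efficiency (EE) game on static MIMO interference channels, where each link sees only its own channel and its interference-plus-noise covariance, with arbitrary order-preserving delays. Existing convergence guarantees for this setting need weak interference. We remove that requirement and determine the order of the resulting loss. Let $m$ be the smaller of the numbers of transmit and receive antennas. We give a ratchet water-filling algorithm that, from a prescribed start, stops on every channel after $O(\log^2m)$ covariance changes per link, whatever the number of links. No link can then raise its EE by more than a factor $O(\log^2m)$. This factor has the optimal order among all deterministic algorithms that converge on every network and do so in finitely many steps on acyclic ones, even with unlimited memory and distinct link identifiers. Precisely, the optimal worst-case factor is $\Theta(\log^2m)$ for a fixed ratio of power budget to circuit power, and $\Theta(\log^2m/\log\log m)$ once that ratio exceeds $\log m$. In the same class, an exact Nash equilibrium can be guaranteed if and only if $m=1$. For memoryless rules that converge from every starting point, the optimal factor at a fixed power ratio is $\Theta(m^{2/3})$.
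\end{abstract}

\section{Introduction}

Ad hoc, sensor and small-cell networks often have neither a controller nor a common clock, and their links are limited by energy. A natural model is the multi-input multi-output (MIMO) interference channel in which every link maximizes its own energy efficiency (EE), that is, its rate divided by its transmit plus circuit power. An algorithm for this model is \emph{totally distributed} if each link acts only on its direct channel and on the interference-plus-noise (IPN) covariance that its receiver measures.

Pan \emph{et al.} \cite{Pan} formulated this game and proposed the asynchronous distributed EE (ADEE) algorithm, in which links play best responses to possibly outdated measurements. Their convergence theorem for the Nash equilibrium (NE) needs a condition that makes the cross channels weak. A totally distributed link does not know the cross channels, so it cannot check such a condition. With single antennas and flat fading no condition is needed \cite{Miao}. This raises the question studied here: \emph{if a totally distributed algorithm must converge on every MIMO channel, how close to a NE can it get?}

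We measure closeness by the largest factor by which a link could still improve its EE on its own. We determine the optimal factor up to absolute constants, for all antenna numbers and power parameters, within a broad class of deterministic algorithms. The optimal order is attained by an algorithm that never withdraws power from a direction once it has used it.

\subsection{Related Work}

Scutari, Palomar and Barbarossa \cite{Scutari} proved asynchronous convergence of MIMO iterative water-filling for the rate game under a spectral radius condition. For the EE game, Thiran, Stupia and Vandendorpe \cite{Thiran} later gave conditions that combine a spectral radius bound with smoothness of the optimal powers. Without such conditions, water-filling can cycle even when the NE is unique \cite{Leshem}. These results concern best-response iterations. They do not say what other algorithms can achieve under strong interference.

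For scalar powers, convergence is usually derived from standard interference functions \cite{Yates} or two-sided scalable maps \cite{Sung}. Our Lemma~\ref{lem:scal} is a matrix version of the latter argument.

Impossibility results are known for uncoupled dynamics without auxiliary memory \cite{Hart}. The closest one for asynchronous systems is by Jaggard \emph{et al.} \cite{Jaggard}: self-independent dynamics with bounded recall and several limit states can be made to oscillate. They also show that their theorem fails for unbounded recall. Our lower bound allows unbounded recall and is quantitative. It uses indistinguishability of executions, a standard device in distributed computing \cite{Lynch}.

Two other ideas are borrowed. Spreading a resource over the surviving options, and an adversary that removes the most heavily used ones, come from paging and online covering \cite{Fiat,Alon}; a semidefinite version of online covering is in \cite{Elad}. Our memoryless rule is a matrix analogue of the exponential mechanism \cite{McSherry}.

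\subsection{Contributions}

Let $m$ be the smaller antenna number, $\PT$ the power budget and $\PC$ the circuit power. Channels are static and measurements are exact. Delays are arbitrary, but they do not reorder information. We call a deterministic totally distributed algorithm \emph{admissible} if it always converges, and does so in finitely many steps when the interference graph is acyclic.

\begin{enumerate}
\item We give an admissible algorithm, with a prescribed initial covariance, in which each link changes its covariance $O(\log^2m)$ times. On every channel it ends at an $O(\log^2m)$-approximate NE. Neither bound depends on the number of links or on the strength of the interference (Theorem~\ref{thm:upper}).
\item We prove a matching worst-case lower bound for all admissible algorithms, with no limit on memory or computation (Theorem~\ref{thm:lower}). The optimal factor is
\[
\Theta\!\left(\frac{\log^2(2m)}{\log\big(2+\min\{\PT/\PC,\ \log 2m\}\big)}\right).
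\]
\item For memoryless rules that converge from every starting point, the optimal factor at fixed $\PT/\PC$ is $\Theta(m^{2/3})$ (Theorem~\ref{thm:memoryless}). This limits every such variant of ADEE that changes only the local objective.
\item An admissible algorithm that always reaches an exact NE exists if and only if $m=1$ (Theorem~\ref{thm:exact}).
\end{enumerate}

Section~\ref{sec:model} gives the model. Sections~\ref{sec:alg} and~\ref{sec:lower} present the algorithm and the lower bound. Section~\ref{sec:special} treats memoryless rules and exact equilibria, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\emph{Notations:} Bold capitals are matrices, $(\cdot)^H$ is the conjugate transpose, and $\preceq$ is the positive semidefinite order. For Hermitian $\mathbf X$, the matrix $[\mathbf X]^+$ is obtained by setting the negative eigenvalues to zero. Rates are in nats. The standard matrix inequalities that we use are in \cite{Horn}.

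\section{System Model and Problem Formulation}\label{sec:model}

A \emph{network} consists of $K<\infty$ links, each with $M$ transmit and $N$ receive antennas. Put $m=\min\{M,N\}$. The channel from transmitter $j$ to receiver $k$ is an arbitrary matrix $\bH_{j,k}\in\mathbb C^{N\times M}$, with $\bH_{k,k}\ne\mathbf 0$. Link $k$ selects a covariance $\bQ_k$ from $\mathcal W=\{\bQ\succeq\mathbf0:\tr\bQ\le\PT\}$. Its IPN covariance and effective channel are
\begin{equation}\label{eq:R}
\bR_k=\bI+\sum_{j\ne k}\bH_{j,k}\bQ_j\bH_{j,k}^H,\qquad \bA_k=\bH_{k,k}^H\bR_k^{-1}\bH_{k,k}.
\end{equation}
As in \cite{Pan}, its rate and its payoff are
\[
C(\bQ_k;\bA_k)=\ln\det(\bI+\bA_k\bQ_k),\qquad \EE(\bQ_k;\bA_k)=\frac{C(\bQ_k;\bA_k)}{\PC+\tr\bQ_k},
\]
where $0<\PT,\PC<\infty$. Let $\EE^\star(\bA)$ be the maximum of $\EE(\cdot\,;\bA)$ over $\mathcal W$.

\begin{definition}
For $\alpha\ge1$, a matrix $\bQ\in\mathcal W$ is an \emph{$\alpha$-response} to $\bA$ if $\EE(\bQ;\bA)\ge\EE^\star(\bA)/\alpha$. A profile is an \emph{$\alpha$-NE} if each $\bQ_k$ is an $\alpha$-response to $\bA_k$.
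\end{definition}

We use the totally asynchronous model of \cite{Bertsekas,Scutari,Pan}. A \emph{schedule} gives each link $k$ an infinite set of update times in $\{0,1,\dots\}$. At an update time $t$, the link measures the matrix $\bR_k$ of \eqref{eq:R} formed from the covariances $\bQ_j(\tau_j^k(t))$, and then chooses $\bQ_k(t+1)$. At other times its covariance is unchanged. The reading times satisfy $0\le\tau^k_j(t)\le t$ and $\tau_j^k(t)\to\infty$.

We also require $\tau_j^k$ to be nondecreasing. This agrees with its meaning in \cite{Pan} as the most recent measurement time, although it is not among the conditions listed there. Theorem~\ref{thm:upper} needs this requirement. The lower bounds are only strengthened by it.

\begin{definition}\label{def:alg}
The links of a network carry distinct positive integers as \emph{labels}. A \emph{totally distributed algorithm} is any map that assigns a covariance in $\mathcal W$ to a label, a direct channel and a finite list of past measurements. The empty list gives the initial covariance. The algorithm is \emph{admissible with ratio $\alpha$} if, for every labeled network and every schedule,
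\begin{enumerate}
\item[(a)] the profile converges to an $\alpha$-NE, and
\item[(b)] if the directed graph of nonzero cross channels is acyclic, each covariance changes only finitely often.
\end{enumerate}
\end{definition}

The map may depend on $M,N,\PT,\PC$, and need not be continuous or computable. A link does not know $K$ or the global time. Condition (b) holds for every algorithm that terminates. By induction along the graph, it also holds whenever a link stops moving once its measurement stops changing, as in ADEE. It excludes schemes that move forever under a constant measurement, such as damped iterations with no stopping rule.

By rescaling covariances and channels, we assume from now on that
\[
\min\{\PT,\PC\}=1 .
\]
Thus $\PT=\max\{1,\PT/\PC\}$. Define
\begin{equation}\label{eq:par}
\nu=\log_2(2m),\qquad w=\min\{\PT,\nu\},\qquad T=\lceil2(1+\nu)^2\rceil .
\end{equation}

Let $V(\bA)$ be the largest rate achievable with unit power. By concavity, power $p$ achieves rate at most $\max\{1,p\}V(\bA)$. Hence
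\begin{equation}\label{eq:opt}
\frac{V(\bA)}{\PC+1}\le\EE^\star(\bA)\le\frac{V(\bA)}{\PC}.
\end{equation}
The normalization gives $(\PC+p)/(\PC+1)\ge(1+p)/2$ for $0\le p\le\PT$. So every $\alpha$-response satisfies
\begin{equation}\label{eq:resp}
C(\bQ;\bA)\ge\frac{V(\bA)\,(1+\tr\bQ)}{2\alpha}.
\end{equation}

\section{Ratchet Water-Filling Algorithm}\label{sec:alg}

If all links only add power, each link sees an effective channel that only deteriorates. We show that a small number of water-filling solutions then serves the whole sequence of channels.

\subsection{Per-Link Response}

Each link works on the range of $\bH_{k,k}^H$, which has dimension $r\le m$. On this space $\bA$ is positive definite, and we write $\bI_r$ for the identity. For a water level $\mu>0$, put
\[
\bW_\mu(\bA)=[\mu\bI_r-\bA^{-1}]^+,\qquad \Phi_\mu(\bA)=1+\tr\bW_\mu(\bA),\qquad
\eta(\bA)=\max_{\bQ\succeq\mathbf0}\frac{C(\bQ;\bA)}{1+\tr\bQ}.
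\]
The matrix $\bW_\mu(\bA)$ maximizes $C(\bQ;\bA)-\tr\bQ/\mu$ over $\bQ\succeq\mathbf0$, and $\eta(\bA)$ is found by Dinkelbach's method \cite{Dinkelbach,Pan}. The next lemma says that, when interference grows, an outdated water-filling solution achieves at least the rate of a fresh one at the same level. The two channels need not commute.

\begin{lemma}\label{lem:stale}
If $\mathbf0\prec\bA'\preceq\bA$, then $C(\bW_\mu(\bA);\bA')\ge C(\bW_\mu(\bA');\bA')$.
\end{lemma}
\begin{IEEEproof}
Let $\mathbf Y=\bA'^{-1}+\bW_\mu(\bA)$. Then $\mathbf Y\succeq\bA'^{-1}$ and $\mathbf Y\succeq\bA^{-1}+\bW_\mu(\bA)\succeq\mu\bI_r$. By Weyl's monotonicity theorem, the ordered eigenvalues $y_i$ of $\mathbf Y$ and $x_i$ of $\bA'^{-1}$ satisfy $y_i\ge\max\{\mu,x_i\}$. Therefore
\[
C(\bW_\mu(\bA);\bA')=\sum_i\ln\frac{y_i}{x_i}\ge\sum_i\Big[\ln\frac{\mu}{x_i}\Big]^+=C(\bW_\mu(\bA');\bA').
\]
\end{IEEEproof}

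Algorithm~\ref{alg} adds a scaled water-filling solution whenever the rounded water level changes or $\Phi_\mu$ halves. Its step sizes are defined by
\[
z=\frac1T\ln\frac{2(1+w)}3,\qquad b_j=\tfrac32e^{jz},\qquad c_j=b_j-b_{j-1}.
\]

\begin{algorithm}[H]
\caption{Ratchet water-filling at one link}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\bQ=\bI_r/(2r)$ and $j=0$.
\FOR{each update time}
\STATE Form $\bA$ from the measurement. Let $\mu$ be the integer power of two in $[2/\eta(\bA),4/\eta(\bA))$.
\IF{$j<T$ and ($j=0$ or $\mu\ne\bar\mu$ or $\Phi_\mu(\bA)\le\bar\Phi/2$)}
\STATE $j\leftarrow j+1$, \quad $\bar\mu\leftarrow\mu$, \quad $\bar\Phi\leftarrow\Phi_\mu(\bA)$.
\STATE $\bQ\leftarrow\bQ+c_j\bW_\mu(\bA)/\bar\Phi$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:upper}
Let all links run Algorithm~\ref{alg} from time $0$, and put $\alpha_0=80T/\ln(1+w)$. For every network and every schedule, each covariance stays in $\mathcal W$ and changes at most $T$ times. After each of its updates, a link holds an $\alpha_0$-response to the channel it has just measured. In particular, the algorithm is admissible with ratio $\alpha_0$.
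\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

\emph{Remark 1 -- Scalability:} The algorithm uses the same feedback as ADEE and stores three scalars besides $\bQ$. Under simultaneous updates without delay, a link that does not change at time $t$ is already playing an $\alpha_0$-response at time $t$. So each link misses the guarantee in at most $T$ iterations, however large the network is.

\section{Optimality of the Algorithm}\label{sec:lower}

An algorithm in the sense of Definition~\ref{def:alg} may withdraw power, learn from the past, or encode messages in the interference it causes. None of this improves the order of the ratio.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $M,N,\PT,\PC$, every admissible algorithm has ratio $\alpha\ge c\,\nu^2/\ln(1+w)$.
\end{theorem}
\begin{IEEEproof}
See Appendices~\ref{app:tools} and~\ref{app:lower}.
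\end{IEEEproof}

The proof considers the largest factor by which the algorithm can be made to reduce the power on an antenna. If that factor is small, we jam the antennas that a link uses most, round after round, until the power stranded there is more than it can afford. If the factor is large, links running the algorithm can be combined to produce any finite interference pattern within a certain range. Every link must then respond to every such pattern, and we use this to build a finite network that oscillates forever.

\begin{corollary}
The infimum of the ratios of admissible algorithms is $\Theta(\nu^2/\ln(1+w))$, with absolute constants. As $m\to\infty$, it is $\Theta(\log^2m)$ for fixed $\PT/\PC$, and $\Theta(\log^2m/\log\log m)$ uniformly over $\PT/\PC\ge\log m$.
\end{corollary}

\emph{Remark 2 -- Scope:} The corollary concerns the order of growth in the worst case. We have not optimized the constants, and $\alpha_0$ is below the trivial ratio $2m$ of isotropic transmission only for very large $m$. The lower bound uses structured channels, many links and long delays.

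\emph{Remark 3 -- Rate game:} Theorems~\ref{thm:upper} and~\ref{thm:lower} also hold for the rate game of \cite{Scutari}, with the budget normalized to $\PT=1$, and give the order $\log^2(2m)$. The lower bound uses the payoff only through \eqref{eq:resp}, which remains true. The upper bound follows from \eqref{eq:rate} below and $V\le2\eta$.

\section{Memoryless Rules and Exact Equilibria}\label{sec:special}

\subsection{Memoryless Rules}

A \emph{memoryless rule} sets $\bQ_k=f_k(\bR_k)$ at each update, where $f_k$ may depend on the label and the direct channel. It has ratio $\alpha$ if it converges to an $\alpha$-NE for every network, every schedule and, as required in \cite{Pan}, every feasible initial profile. Call two positive semidefinite matrices \emph{$c$-close} if each is at most $c$ times the other.

\begin{lemma}\label{lem:scal}
Suppose that for every $c\ge1$, each $f_k$ maps $c$-close matrices to $c$-close matrices in $\mathcal W$. Then for every network, schedule and initial profile, the iteration converges to a profile with $\bQ_k=f_k(\bR_k)$ for all $k$.
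\end{lemma}
\begin{IEEEproof}
Choose $b$ such that every possible measurement satisfies $\bI\preceq\bR\preceq b\bI$. Once every link has updated, any two later covariances of the same link are $b$-close. Suppose that from some time on they are $c$-close. Two sufficiently late measurements of a link then satisfy $\bR'-\bI\preceq c(\bR-\bI)$, so
\[
\bR'\preceq\bR+(c-1)(\bR-\bI)\preceq\big(1+(c-1)(1-1/b)\big)\bR .
\]
Hence the same property holds from a later time with $c-1$ multiplied by $1-1/b$. The covariances are therefore Cauchy. The hypothesis makes $f_k$ continuous, so the limit is a fixed point.
\end{IEEEproof}

\begin{theorem}\label{thm:memoryless}
The memoryless rule
\begin{equation}\label{eq:sqrt}
\bQ=\frac12\left(\frac{\bI_r}{r}+\frac{\bA^{1/2}}{\tr\bA^{1/2}}\right)
\end{equation}
has ratio $40m^{2/3}$. Every memoryless rule has ratio greater than $\frac1{20}\big(m/\max\{1,\PT/\PC\}\big)^{2/3}$.
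\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:memoryless}.
\end{IEEEproof}

\subsection{Exact Equilibria}

The last result is not asymptotic. Already with two antennas at each end, no algorithm satisfying (b) reaches a NE without some condition on the channels or the schedule.

\begin{theorem}\label{thm:exact}
For any $\PT$ and $\PC$, an admissible algorithm with ratio $1$ exists if and only if $m=1$. When $m=1$, ADEE is such an algorithm.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:exact}. The case $m=1$ is the familiar scalar argument \cite{Yates,Miao}.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

Totally distributed EE maximization can be made to terminate on every static MIMO interference channel, given a prescribed start and order-preserving delays. The result is an $O(\log^2m)$-approximate NE, and the ratio of ratchet water-filling is optimal among admissible algorithms up to an absolute constant. At a fixed power ratio, memoryless rules that converge from every start lose a factor of order $m^{2/3}$. Our lower bound for general algorithms does not cover randomization, known delay bounds, or algorithms that violate condition (b). We leave those cases and the sharp constants open.

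\appendices

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\emph{Step sizes.} Since $\tr\bW_\mu<\Phi_\mu$, after $j$ changes we have
\begin{equation}\label{eq:trace}
1+\tr\bQ\le b_j\le b_T=1+w .
\end{equation}
So $\bQ\in\mathcal W$. From $1\le w\le\nu$ we get $0<z\le(1+w)/T\le1$. As $c_j=b_j(1-e^{-z})$, it follows that
\begin{equation}\label{eq:cj}
b_jz/2\le c_j\le b_jz\le(1+w)^2/T\le1 .
\end{equation}

\emph{Water levels.} For $\mu\ge1/\eta(\bA)$, the maximum of $C(\bQ;\bA)-(1+\tr\bQ)/\mu$ is nonnegative. Thus
\begin{equation}\label{eq:dink}
C(\bW_\mu(\bA);\bA)\ge\Phi_\mu(\bA)/\mu .
\end{equation}
In particular $\bW_{1/\eta}\neq\mathbf0$, so $\bA^{-1}$ has an eigenvalue below $1/\eta$. For $\mu\ge2/\eta(\bA)$ this gives
\begin{equation}\label{eq:Phi}
1+\mu/2\le\Phi_\mu(\bA)\le1+m\mu\le2m(1+\mu/2).
\end{equation}

\emph{Number of changes.} Every covariance is nondecreasing in time. By \eqref{eq:trace}, it lies between its initial value and $\Lambda$ times that value, where $\Lambda=2mw\le(2m)^2$. The reading times are nondecreasing. Hence, if a link measures $\bA$ and later $\bA'$, then
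\[
\bA/\Lambda\preceq\bA'\preceq\bA .
\]
The function $\eta$ is monotone, and $\eta(\bA/\Lambda)\ge\eta(\bA)/\Lambda$ by concavity of the rate. So $\mu$ is nondecreasing and takes at most $2+\log_2\Lambda\le2(1+\nu)$ values.

By \eqref{eq:Phi}, the bracketed condition in line 4 can be met at most $1+\nu$ times at each value of $\mu$. This count also applies up to and including a first occasion on which the guard $j<T$ blocks a change. That occasion would be number $T+1>2(1+\nu)^2$, so it never occurs.

\emph{Quality of the response.} Consider an update with measurement $\bA'$. Let the latest change, possibly made at this update, be the $j$th, with measurement $\bA\succeq\bA'$. Both measurements give the same $\mu$, and $\Phi_\mu(\bA')\ge\Phi_\mu(\bA)/2$. Also $\bQ\succeq\theta\bW_\mu(\bA)$ with $\theta=c_j/\Phi_\mu(\bA)\le1$. Concavity, Lemma~\ref{lem:stale}, \eqref{eq:dink} and \eqref{eq:cj} give
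\begin{equation}\label{eq:rate}
C(\bQ;\bA')\ge\theta\,C(\bW_\mu(\bA);\bA')\ge\frac{\theta\,\Phi_\mu(\bA')}{\mu}\ge\frac{c_j}{2\mu}\ge\frac{c_j\,\eta(\bA')}8\ge\frac{b_jz\,\eta(\bA')}{16}.
\end{equation}
By \eqref{eq:trace}, $\PC+\tr\bQ\le\PC b_j$. Hence $\EE(\bQ;\bA')\ge z\eta(\bA')/(16\PC)$. On the other hand $V\le2\eta$, so \eqref{eq:opt} gives $\EE^\star(\bA')\le2\eta(\bA')/\PC$. The ratio is thus at most $32/z$. This is at most $\alpha_0$, because $\ln(2(1+w)/3)\ge0.4\ln(1+w)$ for $w\ge1$.

After the last change in the network, every link eventually updates on the true final IPN covariance. The final profile is therefore an $\alpha_0$-NE.

\section{Tools for the Lower Bounds}\label{app:tools}

\subsection{Diagonal Networks}

All networks in the lower bounds have the following form. A direct channel has entries $\sqrt{h_1},\dots,\sqrt{h_m}$ on its main diagonal and zeros elsewhere. Unless stated otherwise, all $h_i=1$. A cross channel has at most one nonzero entry, which lies in its leading $m\times m$ block.

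We call the indices $1,\dots,m$ \emph{modes}, and write $q_i=[\bQ]_{i,i}$ and $p=\sum_{i\le m}q_i$. From each interferer, a receiver hears a multiple of one $q_i$ on one of its own modes. A measurement is thus described by interference powers $x_1,\dots,x_m\ge0$, and $\bA$ is diagonal with \emph{gains} $g_i=h_i/(1+x_i)$. The covariances need not be diagonal. By Hadamard's inequality and \eqref{eq:resp}, an $\alpha$-response satisfies
\begin{equation}\label{eq:diag}
\sum_i\ln(1+g_iq_i)\ge\frac{V(1+p)}{2\alpha}.
\end{equation}

\begin{lemma}\label{lem:test}
Let $0<\delta\le1/(20\alpha)$ and $0<\gamma\le1$. Suppose that all gains are at most $1$, some gain is at least $\gamma/4$, and the gains outside a set $S$ are at most $\delta\gamma$. Then every $\alpha$-response has $p\le|S|/(\delta\gamma)^2$. If $\gamma=1$ and $S=\{i\}$, it also has $q_i\ge\delta$.
\end{lemma}
\begin{IEEEproof}
We have $V\ge\ln(1+\gamma/4)\ge\gamma/5$, so the right side of \eqref{eq:diag} is at least $2\delta\gamma(1+p)$. The modes outside $S$ contribute at most $\delta\gamma p$. Hence $\sum_{i\in S}\ln(1+q_i)\ge\delta\gamma(1+p)$. Since $\ln(1+q)\le\sqrt q$, the left side is at most $\sqrt{|S|p}$, which gives the first claim. The second follows from $\ln(1+q)\le q$.
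\end{IEEEproof}

For a link with all $h_i=1$, a \emph{test of mode $i$} is a measurement with $x_i\le3$ and $x_j\ge1/\delta$ for $j\ne i$. An $\alpha$-response to it has
\begin{equation}\label{eq:test}
q_i\ge\delta,\qquad p\le\delta^{-2}.
\end{equation}

\subsection{Signals}

Fix an admissible algorithm with ratio $\alpha$. We cannot present arbitrary measurements to a link, because the guarantee covers only interference produced by links running the same algorithm. The next definition records what such links can produce.

\begin{definition}
A nonnegative sequence $(s_1,\dots,s_n)$ is a \emph{signal} with finite label set $\mathcal L$ if the following holds for each $n'\le n$. There are an acyclic network with labels in $\mathcal L$, a schedule, a mode of one link with power $q(t)$, a constant $c\ge0$ and times $t_1\le\dots\le t_{n'}$, such that $cq(t_a)=s_a$ for $a\le n'$ and $q(t)$ is constant for $t\ge t_{n'}$.
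\end{definition}

Scaling a signal, repeating entries or deleting entries gives a signal with the same label set. An isolated link ends with some $q_i>0$, by (b) and \eqref{eq:diag}. So every constant sequence is a signal, with any single label.

Call a finite list of measurements \emph{plausible} for a link if the sequence of values of each $x_i$ is a finite sum of signals, where all the label sets involved are pairwise disjoint and omit the label of the link.

\begin{lemma}\label{lem:drive}
Suppose a link receives a plausible list whose last measurement is then repeated forever. Then its covariance is eventually constant and is an $\alpha$-response to that measurement; we say that the link \emph{settles}. Moreover, suppose each measurement of a plausible list is repeated until the link settles. Then, for each mode $i$, the initial value of $q_i$ followed by its settled values is a signal. Its labels are those of the link and of the input signals.
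\end{lemma}
\begin{IEEEproof}
Take the disjoint union of the networks that realize the full input signals, each with its own schedule. Attach the given link so that it hears each signal on the appropriate mode and interferes with nobody. Let its first update come after all the times $t_a$. At its $a$th update, it reads each source at that source's time $t_a$. After the end of the list it reads current values, which equal the last entries.

This is a valid schedule on an acyclic network, and the link receives exactly the stated measurements. Conditions (a) and (b) give the first claim. Prefixes of a plausible list, with entries repeated, are plausible. So the same construction realizes each prefix of the output that ends in a settled value. The prefix consisting of the initial value alone is a constant signal.
\end{IEEEproof}

Thus we may assign signals to the modes of a link, \emph{advance} them to later entries in any order, and let the link settle whenever we wish. The algorithm is deterministic, so our choices may depend on earlier settled covariances.

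A type of sequence is \emph{available} if, for every $b$, some signal of that type has all its labels above $b$. We can then choose any finite number of such signals with disjoint label sets that avoid a given finite set. We always do so without further mention.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Since $\alpha\ge1$ and $w\ge1$, we may assume that $m$ exceeds a large absolute constant and that $\alpha\le\ln^2m$. Put $\delta=1/(20\ln^2m)$. Every fixed power of $1/\delta$ is $m^{o(1)}$, and we use this freely. We need three types of signal:
\begin{itemize}
\item a \emph{rise} is $(s_1,s_2)$ with $s_1\le1$ and $s_2\ge\sqrt m$;
\item a \emph{$\rho$-drop} is $(s_1,s_2)$ with $s_1\ge\rho$ and $s_2\le1$;
\item a \emph{$j$-pulse} has length $2j+1$, with odd-numbered entries at most $1$ and even-numbered entries at least $\sqrt m$.
\end{itemize}

The constant sequence $(1,1)$ is a $1$-drop. If there is a largest $\rho\in\{1,2,4,\dots\}$ for which $\rho$-drops are available, fix that $\rho$. Then for some $b_0$, no $2\rho$-drop has all its labels above $b_0$. We use only such labels from now on, so every signal satisfies
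\begin{equation}\label{eq:retain}
s_{a'}\ge s_a/(2\rho)\qquad(a'>a).
\end{equation}
If there is no largest one, fix a power of two $\rho\ge\max\{\PT,\delta^{-2}\}$. In both cases $\rho$-drops are available, and a link with all $h_i=1$ has initial power
\begin{equation}\label{eq:init}
p(0)\le2\rho\delta^{-2}.
\end{equation}
In the first case this follows by applying one test and using \eqref{eq:test} and \eqref{eq:retain}. In the second it follows from $\rho\ge\PT$.

\begin{lemma}
Rises are available.
\end{lemma}
\begin{IEEEproof}
Take a link with an arbitrarily large label. If $\rho<\delta^{-2}$, then by \eqref{eq:init} some mode $i$ starts with $q_i\le2\delta^{-4}/m$. Apply a test of mode $i$ made of constant signals.

If $\rho\ge\delta^{-2}$, put $x_1=1/\delta$ and give each other mode a $\rho$-drop, held at its first entry. Lemma~\ref{lem:test} with $\gamma=\delta$ and $S=\{1\}$ shows that the link settles with $p\le\delta^{-4}$. Some $i\ge2$ has $q_i\le\delta^{-4}/(m-1)$. Advancing its drop produces a test of mode $i$.

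In both cases $q_i$ goes from at most $\delta/\sqrt m$ to at least $\delta$. After scaling, this is a rise.
\end{IEEEproof}

\subsection{The Case $\rho<\delta^{-2}$: Stranded Power}

Here \eqref{eq:retain} holds. Put
\[
B=\lfloor m^{1/3}\rfloor,\qquad L=\lfloor\tfrac18\log_2m\rfloor,\qquad\gamma_l=2^l/\delta\quad(1\le l\le L).
\]
Then $\rho\gamma_L\le B\le\delta\sqrt m$. We drive a single link. For each level $l$ it has $\lfloor\sqrt m\rfloor$ \emph{blocks} of $B$ modes with $h_i=\rho\gamma_l$. These use fewer than $m$ modes in total. One further mode has $h_i=1$, the remaining modes have $h_i=\delta$, and these modes receive no interference.

Each mode in a block receives the sum of a $\rho$-drop and a rise. A block of level $l$ is in one of three states:
\begin{itemize}
\item \emph{alive}: no signal has been advanced, and its gains are at most $\gamma_l$;
\item \emph{exposed}: only the drops have been advanced, and its gains lie in $[\rho\gamma_l/3,\rho\gamma_l]$;
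\item \emph{killed}: the rises have been advanced, and its gains are at most $\delta$.
\end{itemize}

All blocks start alive. We run stages $j=L,L-1,\dots,1$, each of $\rho L$ rounds. In stage $j$ put $G=\rho\gamma_j$ and $\theta_l=\gamma_l/(2G)$. In each round, expose one alive block of level $j$ and let the link settle. Then kill the exposed block. At each level $l\le j$, also kill the fraction $\theta_l$, rounded up, of the alive blocks that carry the most power. At the end of the stage, kill what remains of level $j$.

A block to expose always exists. Indeed, the values of $\theta_l$ over all rounds of stages $j\ge l$ sum to at most $L$. We have $1-\theta\ge4^{-\theta}$ for $0\le\theta\le1/2$, and exposure and rounding remove at most two extra blocks per round. So, until its own stage ends, level $l$ keeps at least $4^{-L}\lfloor\sqrt m\rfloor-2\rho L^2\ge1$ alive blocks.

Consider the settled covariance in one round. Let $u$ be the power on the exposed block and $u_l$ the power on the alive blocks of level $l$. Spreading unit power over the exposed block shows that $V\ge B\ln(1+G/(3B))\ge G/4$. All modes that are neither alive nor exposed have gain at most $1$. Hence \eqref{eq:diag} gives
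\[
Gu+\sum_{l\le j}\gamma_lu_l+p\ge\frac{G(1+p)}{8\alpha}.
\]
Since $G\ge2/\delta\ge40\alpha$, we have $p\le G(1+p)/(40\alpha)$. So the power $\beta$ on the blocks killed in this round satisfies
\begin{equation}\label{eq:killed}
\beta\ge u+\sum_{l\le j}\theta_lu_l\ge\frac{1+p}{20\alpha}.
\end{equation}

Let $S_t$ be the sum of $\beta/(2\rho)$ over the first $t$ rounds. Different rounds kill different blocks. By Lemma~\ref{lem:drive} and \eqref{eq:retain}, every settled covariance after round $t$ has $p\ge S_t$. Then \eqref{eq:killed} gives
\[
1+S_t\ge(1+S_{t-1})\Big(1+\frac1{40\alpha\rho}\Big),\qquad\text{and hence}\qquad\ln(1+S_{\rho L^2})\ge\frac{L^2}{80\alpha}.
\]
Finally, let the link settle with all blocks killed. One gain is $1$ and the others are at most $\delta$, so $p\le\min\{\PT,\delta^{-2}\}$ by Lemma~\ref{lem:test}. Therefore
\[
\alpha\ge\frac{L^2}{80\ln(1+\min\{\PT,\delta^{-2}\})}\ge\frac{L^2}{400\ln(1+w)},
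\]
where we used $1+\delta^{-2}\le(1+\nu)^5$. This is the required bound.

\subsection{The Case $\rho\ge\delta^{-2}$: Perpetual Oscillation}

We show that this case contradicts condition (a).

\subsubsection{All bounded sequences are plausible}

\begin{lemma}\label{lem:all}
Every finite sequence with entries in $[1,\sqrt m]$ is a finite sum of signals whose label sets are disjoint and avoid any given finite set.
\end{lemma}
\begin{IEEEproof}
Give each mode of a link the sum of a $\rho$-drop and a rise. Test the modes $1,\dots,m$ in turn, advancing the drop of each mode just before its test and its rise just after. By \eqref{eq:test}, some mode $1<i<m$ has $q_i\le2\delta^{-2}/(m-2)\le\delta/\sqrt m$ at both the first and the last test. It has $q_i\ge\delta$ at its own test. So $1$-pulses are available.

Suppose that $j$-pulses are available. Give each mode the average of seven $j$-pulses, advanced one after another while the other six rest at an end entry. This input alternates between values at most $1$ and values at least $\sqrt m/7\ge1/\delta$, and it has $7j$ high values. We can therefore perform $6j$ sweeps, each testing the modes $1,\dots,m$ in turn.

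At each test of mode $1$, at least half of the other modes have $q_i\le2\delta^{-2}/(m-1)\le\delta/\sqrt m$. So some mode $i\ge2$ is this low at $3j$ of those tests. Between any two of them it is tested itself. This gives a $(3j-1)$-pulse, which contains a $2j$-pulse. By induction, pulses of all lengths are available.

Now let $y\in[1,\sqrt m]^n$. For each $\sigma\in\{-1,1\}^n$, delete entries of a separate $n$-pulse to obtain a signal $s^\sigma$ with $\sigma_a(s_a^\sigma-y_a)\ge0$ for all $a$. Then $y$ lies in the convex hull of the $s^\sigma$. Otherwise some vector $v$ would satisfy $v\cdot(s^\sigma-y)<0$ for all $\sigma$, which fails when $\sigma$ matches the signs of $v$.
\end{IEEEproof}

\subsubsection{The network}

Put
\[
D=\lceil\delta^{-8}\rceil,\qquad n=D^2,\qquad\kappa=3\delta^{-7}(1+\ln D).
\]
For large $m$ we have $n<m/2$ and $D\ge32\kappa\log_2(2n)$. Take two layers of $J$ links each, with all $h_i=1$. In each link, call the $n$ modes of smallest initial power \emph{ports}. By \eqref{eq:init}, each port has initial power at most $4\rho\delta^{-2}/m$.

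Each port $v$ will hear a set $\mathcal N(v)$ of ports of the other layer. Call a set $F$ of ports of one layer \emph{exceptional} if it consists of all ports of at most $J/8$ links, together with all ports that hear some member of a set of at most $\kappa J$ ports.

\begin{lemma}\label{lem:wire}
For some $J$, the sets $\mathcal N(v)$ can be chosen so that:
\begin{enumerate}
\item[(W1)] each port hears at most $D$ ports and is heard by at most $D$ ports, and a link hears any other link through at most one pair of ports;
\item[(W2)] every exceptional set $F$ has $|F|\le Jn/4$, and at most $J/8$ ports of the other layer hear fewer than two ports outside $F$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $J$ be a large multiple of $16$. For each of the two directions, draw $D$ independent uniform bijections between the two sets of $Jn$ ports. A port hears its $D$ images. Call a link \emph{defective} if two of the $nD$ images of its ports belong to the same link. Two given images do so with probability at most $1/J$, so the expected number of defective links is at most $(nD)^2$. With probability tending to one as $J\to\infty$, the defective links have at most $J/16$ ports in total.

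Condition on the bijections that determine the exceptional sets of one layer. Each such set has size at most $Jn/8+\kappa JD\le Jn/4$. Their number is at most $2^J(en/\kappa)^{\kappa J}\le(2n)^{\kappa J}\le2^{DJ/32}$.

Fix one such set $F$ and put $t=J/16$. The bijections of the reverse direction are independent of $F$. Any $s$ specified images under them all lie in $F$ with probability at most $4^{-s}$. So the probability that some $t$ ports each have at least $D-1$ images in $F$ is at most
\[
\binom{Jn}{t}D^t4^{-(D-1)t}\le\big(64enD\,4^{-D}\big)^t\le2^{-DJ/16}.
\]
By the union bound, for large $J$ there is an outcome in which this happens for no $F$ in either layer, and the defective links have at most $J/16$ ports.

Set $\mathcal N(v)=\emptyset$ for the ports of defective links. This gives (W1). It can only shrink the exceptional sets, and it creates at most $J/16$ further ports that hear fewer than two ports outside $F$. So (W2) holds.
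\end{IEEEproof}

Choose the cross channels so that port $v$ receives
\[
x_v=y_v+\delta^{-3}\sum_{u\in\mathcal N(v)}q_u .
\]
The term $y_v$ comes from auxiliary acyclic networks that realize the sequence $(\delta^{-2},2,\delta^{-2},2)$. These exist by Lemma~\ref{lem:all}. In each link one further mode, the \emph{reserve}, receives constant interference $1/\delta$. All remaining modes receive constant interference $\delta^{-2}$. The constants come from isolated links. The resulting network is finite.

Call a port \emph{covered} when $x_v\ge\delta^{-2}$. Apply Lemma~\ref{lem:test} with $\gamma=\delta$, and let $S$ consist of the reserve and the uncovered ports. Every $\alpha$-response of a link in either layer then has
\begin{equation}\label{eq:cover}
p\le(1+\text{number of uncovered ports})\,\delta^{-4}.
\end{equation}

In the schedule below, a link first reads the initial covariances with $y_v=\delta^{-2}$ until it settles. Afterwards it reads only settled covariances of the other layer. We claim that its list of measurements is always plausible, so that it settles whenever we hold its measurement fixed.

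Argue by induction over the successive settlings. The first value at port $v$ is $\delta^{-2}+\xi$, where $\xi\le4\rho D\delta^{-5}/m\le\rho$. By \eqref{eq:cover}, all later values lie in $[2,\delta^{-2}+D(n+1)\delta^{-7}]\subset[2,\sqrt m]$. Scale a $\rho$-drop so that its first entry is $\xi$; its second entry is then at most $1$. Subtracting it, with entries suitably repeated, leaves a sequence in $[1,\sqrt m]$. Lemma~\ref{lem:all} proves the claim.

\subsubsection{The schedule}

The auxiliary networks follow their own schedules. Once their outputs have reached their final values, we run epochs $k=0,1,2,\dots$. In epoch $0$, all links of both layers settle on their first measurement.

In epochs $k\ge1$ the layers act alternately. The acting layer reads only states in which the other layer settled during epoch $k-1$. Each acting link settles in an \emph{opening} state, then possibly undergoes tests of some ports, and finally settles in a \emph{closing} state. In epoch $0$ the opening and closing states coincide. Let $\bar q_u$ be the sum of the opening and closing powers of port $u$. We maintain two properties of the layer that has just acted:
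\begin{enumerate}
\item[(I1)] $\sum_u\bar q_u\le3J\delta^{-4}$;
\item[(I2)] if $k\ge1$, the ports not tested in epoch $k$ lie in an exceptional set.
\end{enumerate}
In epoch $0$ all ports are covered, so (I1) holds for each layer by \eqref{eq:cover}.

Consider epoch $k\ge1$, with $\bar q$ taken from epoch $k-1$. Call an acting port $v$ \emph{jammed} if $\sum_{u\in\mathcal N(v)}\bar q_u>\delta^3$. Call it \emph{weak} if $k\ge2$ and it hears fewer than two ports tested in epoch $k-1$. By (I2) and (W2), at most $J/8$ ports are weak.

Each port that is not weak has three successive readings. The first and third cover it, and the second gives $x_v\le3$ unless it is jammed. For $k=1$, these come from the first three entries of $y_v$. For $k\ge2$, we have $y_v=2$. We choose two tested ports $u,u'\in\mathcal N(v)$ and read as follows:
\begin{center}
\begin{tabular}{c|ccc}
reading & $u$ & $u'$ & rest of $\mathcal N(v)$\\\hline
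1 & at its test & opening & opening\\
2 & closing & opening & opening\\
3 & closing & at its test & opening
\end{tabular}
\end{center}
Readings 1 and 3 cover $v$, because a tested port has power at least $\delta$. Each column moves forward in time. By (W1), the readings of different ports of one link can be advanced independently. Weak ports read opening states throughout.

Each acting link first settles with all its non-weak ports at reading 1. This is its opening state. If it has no weak port, it then takes its unjammed ports one at a time: it moves the port to reading 2, settles, and moves the port to reading 3. The settling at reading 2 is a test of that port. Finally the link settles once more, in its closing state.

In the opening and closing states only weak ports can be uncovered. By \eqref{eq:cover}, the new sum in (I1) is at most $2(J+J/8)\delta^{-4}$, so (I1) persists.

For (I2), an untested port is either jammed or belongs to one of the at most $J/8$ links with a weak port. We use Lov\'asz's theorem \cite{Lovasz}: if sets of size at most $D$ have nonnegative weights of total $\omega$, and each element lies in sets of total weight at least $1$, then some $(1+\ln D)\omega$ or fewer of the sets cover all the elements. Give weight $\delta^{-3}\bar q_u$ to the set of jammed ports that hear $u$. The total weight is at most $3J\delta^{-7}$, by (I1) for epoch $k-1$. So there are at most $\kappa J$ ports such that every jammed port hears one of them. This proves (I2).

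Every epoch is finite, and every link of the two layers updates in every second epoch. The reading times are nondecreasing and tend to infinity; the auxiliary sources are read at current times from epoch $2$ on. So this is a valid schedule.

In each epoch $k\ge1$, at least $3Jn/4$ ports are tested, by (I2) and (W2). By (I1), at most $6J\delta^{-5}<3Jn/4$ ports have opening power above $\delta/2$. Hence in every such epoch some port moves from at most $\delta/2$ to at least $\delta$. The profile does not converge, which contradicts (a). This completes the proof.

\section{Proof of Theorem~\ref{thm:memoryless}}\label{app:memoryless}

\subsection{The Upper Bound}

If two measurements are $c$-close, so are the effective channels. By operator monotonicity of the square root, their square roots are $\sqrt c$-close, and so are the traces of these. Thus \eqref{eq:sqrt} satisfies the hypothesis of Lemma~\ref{lem:scal}.

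Let $C_1$ and $C_2$ be the rates of $\bI_r/r$ and of $\bA^{1/2}/\tr\bA^{1/2}$. The rule uses unit power and has rate at least $\max\{C_1,C_2\}/2$. By \eqref{eq:opt}, it suffices to show that $V\le10m^{2/3}\max\{C_1,C_2\}$.

Suppose that $V\le m^{2/3}$. H\"older's inequality gives $\tr\bA^{1/2}\le m^{2/3}(\tr\bA^{3/2})^{1/3}$, and $V\le\lambda_{\max}(\bA)$. So
\[
C_2\ge\ln\Big(1+\frac{\tr\bA^{3/2}}{\tr\bA^{1/2}}\Big)\ge\ln(1+Vm^{-2/3})\ge\tfrac12Vm^{-2/3}.
\]

Suppose that $V>m^{2/3}$. In unit-power water-filling, the eigenvalues of $\bA$ below $V/2$ contribute at most $V/2$ in total. An eigenvalue $a\ge V/2$ satisfies $\ln(1+a/m)\ge m^{-1/3}/3$. Since $\ln m\le(3/e)m^{1/3}$, its contribution is at most
\[
\ln(1+a)\le\ln m+\ln(1+a/m)\le5m^{2/3}\ln(1+a/m).
\]
Summing gives $V/2\le5m^{2/3}C_1$.

\subsection{The Lower Bound}

Suppose a memoryless rule has ratio $\alpha\le(m/\PT)^{2/3}/20$. Then $m\ge2$. Put $\delta=1/(20\alpha)$ and $\lambda=\delta^{-1/2}$, so that $\PT/m\le\delta/\lambda$. Isolated links can produce any constant diagonal measurement, so the rule returns an $\alpha$-response to each of them.

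For each link, let \emph{state 0} be its response to $x_1=\dots=x_m=\lambda$. Choose a \emph{special} mode $i$ with $q_i\le\PT/m$ in that state. Let \emph{state 1} be its response to $x_i=1$ and $x_j=\lambda^2$ for $j\ne i$. This is a test, so $q_i\ge\delta$ in state 1. The second value of $q_i$ is positive and at least $\lambda$ times the first. Hence some affine function $\varphi$ with nonnegative coefficients, depending on the link, maps the two values to $1$ and $\lambda$.

Take two groups of $m$ links. The special mode of each link receives $\varphi(q)$, where $q$ is the special power of another link of its own group. Its other modes receive $\lambda\varphi(q)$ from the special powers of $m-1$ distinct links of the other group. In each case $\varphi$ is that of the interfering link. The constant terms come from $m$ isolated links, started at their own responses.

Start one group in state 0 and the other in state 1, and update simultaneously without delay. Each link in state 0 receives the measurement that defines state 1, and conversely. The groups exchange states forever, so the rule does not converge.

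\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\emph{The case $m=1$.} The effective channel is a scalar $g>0$. The best response has power $p(g)=\min\{\PT,s/g\}$, where $s$ solves
\[
\phi(s):=(1+s)\ln(1+s)-s=g\PC .
\]
The function $\phi$ is convex and increasing with $\phi(0)=0$. So $s$ increases with $g$, and $s/g=\PC s/\phi(s)$ decreases. Thus $p(g)$ is nonincreasing and $gp(g)$ is nondecreasing, and $c$-close measurements give $c$-close responses. By Lemma~\ref{lem:scal}, ADEE converges to a NE. It satisfies (b) because it is memoryless.

\emph{The case $m\ge2$.} Suppose an admissible algorithm has ratio $1$. We use Appendix~\ref{app:tools} with links that have $h_1=h_2=1$, all other $h_i=0$, and interference on mode $1$ only. The best response is unique and is a water-filling solution \cite{Pan}. Its water level is at most $1+\PT$, because mode $2$ has gain $1$. So a settled link has $q_1=0$ if $x_1\ge\PT$, and $q_1=q^\star$ if $x_1=0$, where $q^\star>0$ is a constant. Such a link acts as an inverter.

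If a link starts with $q_1=0$, the constant input $0$ yields the signal $(0,1)$ after scaling. Otherwise the constant input $\PT$ yields $(1,0)$. So one of these two signals is available. Scaling it by $\PT$ and passing it through an inverter gives the other.

Feeding $\PT(1,0,0)+\PT(0,0,1)$ to an inverter shows that $(0,1,0)$ is available. By repeating and deleting entries, so is every unit vector of every length. Hence every nonnegative sequence of values of $x_1$ is plausible, and a link settles whenever its input is held fixed.

Now take two such links. Each receives $x_1=y+(\PT/q^\star)q_1'$, where $q_1'$ is the power of the other link on mode $1$, and $y$ is an auxiliary signal $(\PT,0)$. First let both read the initial covariances with $y=\PT$. They settle at $q_1=0$. From then on let $y=0$, and in each epoch let both settle on the other's value from the previous epoch. Their powers on mode $1$ alternate between $q^\star$ and $0$ forever, which contradicts (a).

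\end{document}
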